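# ONE REGULATOR WITH ASYMPTOTIC GAIN AT MOST 12μ FOR ALL LINEAR PLANTS THAT ADMIT A LINEAR REGULATOR WITH GAIN μ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time, strictly causal, linear time-invariant plants of arbitrary order, with disturbances at the input and output. The only prior information is the number of inputs and outputs and a number μ: if the plant were known, some linear time-invariant regulator would give a stable loop with gain at most μ. We construct one deterministic regulator that has asymptotic gain at most 12μ on all these plants, for disturbances of unknown level. Signals may be measured by amplitude or by power. For amplitudes, 12 cannot be replaced by a number below √2. In neither case can μ be replaced by the optimal gain of the individual plant. No bound on the transient or on the amount of computation is claimed.

**1°.** Consider a plant with control $u_t\in\mathbb R^m$ and measured output $y_t\in\mathbb R^q$ $(t=0,1,\dots)$,

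$$y-w^y=P(u-w^u),\qquad (Pf)_t=\sum_{k=1}^tP_kf_{t-k}. \tag{1}$$

The matrices $P_k$ and the disturbance $w=(w^u,w^y)$ are unknown. Put $z=(u,y)$, so that (1) says that $z-w$ lies in the graph of $P$. A **regulator** is any deterministic rule that determines $u_t$ from $y_0,\dots,y_t$.

Fix any norm $|\cdot|$ in $E=\mathbb R^m\times\mathbb R^q$ and an exponent $1<p\le\infty$. For a sequence $f$ put

$$\langle f\rangle_t=|f_t|\quad(p=\infty),\qquad \langle f\rangle_t=\Big(\frac1{t+1}\sum_{\tau\le t}|f_\tau|^p\Big)^{1/p}\quad(p<\infty),$$

$$\|f\|_t=\max_{\tau\le t}\langle f\rangle_\tau,\qquad \|f\|=\sup_t\langle f\rangle_t,\qquad [f]=\limsup_{t\to\infty}\langle f\rangle_t,$$

and $\|f\|_{-1}=0$. Thus $[f]$ is the limiting amplitude for $p=\infty$ and the root-mean-square value for $p=2$. A regulator has **asymptotic gain** at most $\gamma$ on $P$ if

$$[z]\le\gamma\,[w]\qquad\text{for every } w \text{ with } \|w\|<\infty. \tag{2}$$

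Let $u=Ky$ be a linear regulator, where $K$ is a causal convolution. It gives $z=\Pi w$, where $\Pi$ is the projection onto the set of sequences $(Ky,y)$ along the graph of $P$. The signals of the plant itself are $z-w=-Qw$, where $Q=I-\Pi$.

Fix $\mu\ge1$. We call $\Pi$ a **model** if its impulse response is absolutely summable and the norms of $\Pi$ and $Q$ in $\ell_p$ are at most $\mu$. Let $\mathcal P(\mu)$ be the set of plants that have a model. Every stabilizable and detectable finite-dimensional plant belongs to some $\mathcal P(\mu)$. Minimizing $\mu$ for a known plant is a standard problem of $\ell_1$-optimal control ($p=\infty$) or $H_\infty$-optimal control ($p=2$). Plants in $\mathcal P(\mu)$ may be unstable, nonminimum-phase, and of any order, including infinite order.

We shall show that one regulator satisfies (2) with $\gamma=12\mu$ on the whole of $\mathcal P(\mu)$ (Theorem 1). Lower bounds are given in Theorem 2. For the simpler problem of prediction from two-sided linear inequalities of unknown width, the corresponding constant is exactly 2 (Theorem 3).

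The problem comes from Yakubovich's note (¹) on finitely convergent algorithms for infinite systems of inequalities. There each inequality may depend on the earlier estimates, and an isolated failure merely delays convergence. These algorithms became the method of recurrent goal inequalities in adaptive control (², ³), whose aim is to perform in the limit about as well as if the plant were known. The inequalities contain a bound on the disturbance, which must be supplied. Sokolov (⁴) estimated this bound together with the parameters of a plant of known order. A guarantee in terms of $\sup_t|w_t|$, however, is spoiled permanently by one large failure. Requirement (2), which for $p=\infty$ is the asymptotic gain property of (⁵), asks both that no bound be supplied and that failures be forgotten.

Switching among linear regulators gives stability, robustness and asymptotic performance guarantees for large families of plants (⁶⁻⁸). Gain bounds that include the transient are proved in (⁹⁻¹²). They depend on the size of the parameter set, the number of models or the dimension. Some such dependence is unavoidable when the transient is counted; see (¹³, ¹⁴) for scalar plants and (¹², ¹⁵) for exponential growth with the dimension. We know of no earlier regulator satisfying (2) on $\mathcal P(\mu)$ with $\gamma$ depending on $\mu$ alone.

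We borrow the search through a dense list from (⁶, ⁷), the rejection of hypotheses contradicted by the data from (¹, ¹⁶), and the projections $\Pi,Q$ from gap-metric theory (¹⁷). The additional difficulty in (2) is that no finite experiment can be trusted, since the disturbance may have been large while it lasted. Experiments repeated indefinitely contribute to $[z]$, so their size must be proportional to the unknown number $[w]$. We therefore use a chain of systems of inequalities with decreasing levels. Each member experiments at its own scale and admits only successors whose failure cannot harm it.

**2°. Lemmas.** A *filter* is a causal convolution $F$ with $|F|_1=\sum_k|F_k|<\infty$. Its norm in $\ell_p$ is denoted by $\|F\|$, so $\|F\|\le|F|_1$. Let $L_t(f)$ be the $\ell_p$-norm of $(f_0,\dots,f_t)$ and $L(f)$ that of the whole sequence. Let $f^{|t}$ be $f$ with the terms after $t$ replaced by zeros; then $\|f^{|t}\|=\|f\|_t$. Sequences tending to zero have $[f]=0$.

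By causality $L_t(Ff)\le\|F\|L_t(f)$, and hence

$$\|Ff\|_t\le\|F\|\,\|f\|_t,\qquad [Ff]\le\|F\|\,[f].$$

For the second inequality with $p=\infty$, first remove a finite initial part of $f$; its image tends to zero.

A *cutoff of slope* $1/n$ is a sequence of numbers $\chi_t\in[0,1]$ with $|\chi_{t+1}-\chi_t|\le1/n$. The $t$-th term of $F(\chi f)-\chi Ff$ equals $\sum_kF_k(\chi_{t-k}-\chi_t)f_{t-k}$. Therefore

$$L_t\big(F(\chi f)-\chi Ff\big)\le\omega_F(n)L_t(f),\qquad \omega_F(n)=\sum_k|F_k|\min(1,k/n), \tag{3}$$

and $\omega_F(n)\to0$ as $n\to\infty$. If also $\chi_t=0$ for $t<s$ and $\|f\|<\infty$, then

$$\|F(\chi f)\|\le\sup_{t\ge s}\langle Ff\rangle_t+\omega_F(n)\|f\|. \tag{4}$$

The right side of (4) tends to $[Ff]$ as $s,n\to\infty$.

For a model $\Pi$ we write $G=\ker\Pi$ for the graph of its plant. Primes and asterisks on $\Pi$ carry over to $Q$ and $G$. Since the plant is strictly causal, the leading coefficient of $\Pi$ is $\Pi_0(u,y)=(K_0y,y)$. In particular,

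$$(\Pi f)_t\ \text{ does not depend on the } u\text{-component of } f_t. \tag{5}$$

Let $V_N$ be the space of two-sided $N$-periodic sequences with the norm $[\cdot]$, which is the $p$-mean over a period. Filters act in $V_N$ by two-sided convolution. For $t\ge0$ this differs from one-sided convolution by a sequence tending to zero, so $[Fg]\le\|F\|[g]$ still holds. Let $G^N$ be the kernel of $\Pi$ in $V_N$. For every model,

$$\dim G^N=Nm. \tag{6}$$

Indeed, the matrix $\sum_kQ_k\sigma^k$ is idempotent and continuous in the disc $|\sigma|\le1$. Its rank is therefore constant and equal to $\operatorname{rank}Q_0=m$. The discrete Fourier transform splits the action of $Q$ in $V_N$ into these matrices at the $N$-th roots of unity.

We call a model $\Pi'$ **close to** $\Pi$ if there is a number $s_0$ such that

$$\|\Pi\zeta\|\le\tfrac23\|\zeta\|\qquad\text{for all }\zeta\in G'\text{ vanishing for }t<s_0. \tag{7}$$

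**Lemma 1.** *Let $\Pi'$ be close to $\Pi$. If $\|f\|<\infty$ and $[Qf]=[\Pi'f]=0$, then $[f]=0$.*

**Proof.** Let $\chi$ vanish up to time $s\ge s_0$, rise with slope $1/n$ to 1, and remain there. Put $\zeta=Q'(\chi f)$. Then $[\zeta-f]=0$, so $[f]=[\Pi f]=[\Pi\zeta]\le\frac23\|\zeta\|$. Letting $s,n\to\infty$ in (4) gives $[f]\le\frac23[Q'f]=\frac23[f]$. ∎

**Lemma 2.** *Let $\Pi,\Pi_*$ be models. Suppose that for every $N$ and every $g\in G^N$ there is $\zeta\in G_*^N$ with*

$$[Q\zeta-g]\le\tfrac5{48}[g],\qquad[\Pi\zeta]\le\tfrac{17}{48}[g].$$

*Then every model $\Pi'$ for which $\eta=|\Pi'-\Pi_*|_1$ is sufficiently small is close to $\Pi$.*

**Proof.** Apply the hypothesis to $g$, then to the remainder $g-Q\zeta\in G^N$, and so on. The sum of the resulting series is an element $\zeta\in G_*^N$ with $Q\zeta=g$ and $[\Pi\zeta]\le\frac{17}{43}[g]$. Thus $Q$ maps $G_*^N$ onto $G^N$, and by (6) it is one-to-one there. Consequently *every* $\zeta\in G_*^N$ satisfies

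$$[\Pi\zeta]\le\tfrac{17}{43}[Q\zeta]\le\tfrac{17}{43}\big([\zeta]+[\Pi\zeta]\big),\qquad\text{whence}\qquad[\Pi\zeta]\le\tfrac{17}{26}[\zeta].$$

If $\zeta\in G'^N$, then $\zeta=Q_*\zeta+\Pi_*\zeta$ with $[\Pi_*\zeta]\le\eta[\zeta]$. Hence

$$[\Pi\zeta]\le\lambda[\zeta],\qquad\lambda=\tfrac{17}{26}(1+\eta)+\mu\eta,$$

and $\lambda<\frac23$ for small $\eta$.

Next let $\xi\in G'$ be absolutely summable, and extend it by zero to negative times. Its periodization $\xi^N_t=\sum_j\xi_{t+jN}$ lies in $G'^N$, because periodization commutes with filters. Also $N^{1/p}[\xi^N]\to L(\xi)$ as $N\to\infty$, and likewise for $\Pi\xi$. Therefore $L(\Pi\xi)\le\lambda L(\xi)$.

Finally, take any $\zeta\in G'$ and any $t$. Let $\chi$ equal 1 on $[0,t]$, fall linearly to 0 at $t+n$, and remain zero. The sequence $\xi=Q'(\chi\zeta)$ is summable and coincides with $\zeta$ on $[0,t]$. Inequality (3), applied to $\zeta^{|t+n}$, gives $L(\xi)\le(1+\omega_{Q'}(n))L_{t+n}(\zeta)$. Since $L_t(\Pi\zeta)\le L(\Pi\xi)$, we obtain

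$$\langle\Pi\zeta\rangle_t\le\lambda\,\big(1+\omega_{Q'}(n)\big)\Big(1+\frac n{t+1}\Big)^{1/p}\|\zeta\|.$$

Choose first $n$ and then $s_0$ so that the coefficient is at most $\frac23$ for $t\ge s_0$. If $\zeta$ vanishes before $s_0$, the left side is zero for $t<s_0$. This proves (7). ∎

**3°. The algorithm.** We may assume that models exist. They form a separable set in the norm $|\cdot|_1$. Fix a list $\Pi^1,\Pi^2,\dots$ of models in which each member of a countable dense subset occurs infinitely often. All choices below are made by fixed rules.

The regulator maintains a finite chain of open **stages**, the first of which is the **root**. A stage has a model $\Pi$, a level $\theta>0$ and a cutoff $\chi$. Its **test** at step $t$ asks whether the following convex system has a solution $\hat w_0,\dots,\hat w_t$:

$$\|\hat w\|_t\le\theta,\qquad \Pi\hat w=\Pi(\chi z)\ \text{ on }[0,t],\qquad \hat w_\tau=0\ \text{ whenever }\chi_\tau=0. \tag{8}$$

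By (5), the test can be made before $u_t$ is chosen. Each stage produces an output

$$v=r+e,\qquad e=e^0+e^1+e^2+\cdots.$$

While the stage is open, $r=\Pi(\chi z)$. The terms $e^n\in G$, called **episodes**, are defined below. Except for a root, $e^0=0$.

*Opening a root.* The $k$-th root is opened at the end of some step $t_0$, with $t_0=-1$ for $k=1$. It has

$$\Pi=\Pi^k,\qquad\theta=k+\|z\|_{t_0},\qquad\chi\equiv1,\qquad e^0=Q(z^{|t_0}).$$

*Step $t$.* Observe $y_t$ and test all open stages.

a) If the root fails, discard the whole chain, put $u_t=0$, open the next root, and end the step.

b) Otherwise, **close** the first stage that fails, if there is one, together with all stages after it. To close a stage, take a solution $\hat w$ of its system (8) for time $t-1$, extend it by zeros, and put $r=\Pi\hat w$ for all times. Past values of $r$ are unchanged. A closed stage leaves the chain and launches no further episodes, but those already launched run on.

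c) Compute the outputs $v_t$ from the end of the chain towards the root. Apply the $u$-component of the root's $v_t$ as the control $u_t$.

d) The last open stage launches its next episode if the conditions below permit.

An episode launched at step $t$ vanishes on $[0,t]$. Let $e^n$, $n\ge1$, be the next episode of the last open stage, and put $S=e^0+\dots+e^{n-1}$. The launch is postponed until

$$\langle S\rangle_\tau\le\frac{\mu\theta}{8n}\qquad\text{for all }\tau>t. \tag{9}$$

Episodes are alternately of two kinds.

*Probes* $(n=2j-1)$. For each $N$ take a countable dense subset of $\{g\in G^N:[g]<4\mu\theta\}$. Arrange the union of these subsets in a list $g^1,g^2,\dots$ in which each element occurs infinitely often. Put $g=g^j$ and $e^n=Q(\psi g)$. Here $\psi$ is a finitely supported cutoff vanishing on $[0,t]$, chosen together with a time $T\ge n$ so that

$$\|e^n\|\le4\mu\theta,\qquad\frac1{T+1}\sum_{\tau\le T}|S_\tau+e^n_\tau-g_\tau|\le\frac1n. \tag{10}$$

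The following episode is not launched before step $T$.

*Trials* $(n=2j)$. If $\Pi^j$ is not close to $\Pi$, put $e^n=0$. Otherwise wait also until $t\ge s_0$, with $s_0$ from (7), and append to the chain a stage with

$$\Pi'=\Pi^j,\qquad\theta'=\tfrac5{12}\theta,\qquad\chi'_\tau=\min\big(1,\max(0,(\tau-t)/n)\big).$$

Put $e^n=Qv'$, where $v'$ is the output of the new stage, both before and after its possible closure.

These rules are consistent. The system (8) of a new stage has the solution zero at its launch time, so rule b) can always be applied. By induction, the output of a closed stage is determined for all future times and is summable. The same is therefore true of $S$, and (9) holds for all large $t$.

The choice (10) is also possible. By (4), its first inequality holds for every $\psi$ that starts sufficiently late and has sufficiently small slope. If such a $\psi$ rises to 1 and stays there, then $S+Q(\psi g)-g$ tends to zero, so the second inequality holds for large $T$. Letting $\psi$ descend after $T$ preserves both inequalities.

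**Lemma 3.** *Let the measurements $y$ be arbitrary, and suppose that the current root has passed the test at step $t$. Then its output coincides with $z$ on $[0,t]$. This root and all stages opened under it satisfy*

$$\|r\|_t\le\mu\theta,\qquad\|e^n\|_t\le4\mu\theta,\qquad\|e\|_t\le\tfrac{33}8\mu\theta.$$

**Proof.** For the root, $z-v=Qz-e$ coincides on $[0,t]$ with an element of the graph $G$. Its $u$-component vanishes up to $t_0$ by the choice of $e^0$, and afterwards by rule c). Hence its $y$-component vanishes too. The bound on $r$ follows from (8).

For the remaining bounds, imagine that at step $t+1$ all stages except the root are closed and that nothing further is launched. This changes no signal on $[0,t]$ and leaves a finite tree of stages. We prove the bounds in the norm $\|\cdot\|$ by induction from its leaves.

Suppose that all episodes of a stage have norm at most $4\mu\theta$. If $e^n$, $n\ge1$, is the latest episode launched before step $\tau$, then (9) gives

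$$\langle e\rangle_\tau\le\Big(4+\frac1{8n}\Big)\mu\theta. \tag{11}$$

Before the first launch $e=e^0$. Thus $\|e\|\le\frac{33}8\mu\theta$.

It remains to bound the episodes. We have $\|e^0\|\le\mu\theta$, and probes satisfy (10). In a trial, the closed stage has output

$$v'=\Pi'\hat w+e'=\hat w+\zeta,\qquad\zeta=e'-Q'\hat w\in G'.$$

Here $\|\hat w\|\le\theta'$, the sequence $\zeta$ vanishes before $s_0$, and $\|\zeta\|\le\frac{41}8\mu\theta'$ by the induction hypothesis. By (7), $\|Q\zeta\|\le\frac53\|\zeta\|$. Therefore

$$\|Qv'\|\le\Big(1+\frac53\cdot\frac{41}8\Big)\frac5{12}\,\mu\theta=\frac{1145}{288}\,\mu\theta<4\mu\theta.\qquad∎$$

**4°. Plants of the class $\mathcal P(\mu)$.**

**Theorem 1.** *Let $1<p\le\infty$ and $\mu\ge1$. Apply the regulator of item 3°, which depends only on the normed space $E$, on $p$ and on $\mu$, to any plant $P\in\mathcal P(\mu)$. Suppose that for some unknown $a<\infty$*

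$$\|w\|_t\le a+\frac{\|z\|_{t-1}}{6\mu}\qquad(t=0,1,\dots); \tag{12}$$

*this holds, in particular, whenever $\|w\|<\infty$. Then $\|z\|<\infty$ and*

$$[z]\le12\mu\,[w].$$

**Proof.** Let $\Pi_*$ be a model of $P$, and put $\zeta=z-w\in G_*$.

*1. Some root is never discarded.* Otherwise a root is opened with $k\ge48a$ and $|\Pi^k-\Pi_*|_1\le1/(48\mu^2)$. Write $\Pi=\Pi^k$, and consider any step $t$ at which this root is tested. By Lemma 3, or by the choice of $\theta$ if $t=t_0+1$, we have $\|z\|_{t-1}\le\frac{41}8\mu\theta$. Then (12) gives $\|w\|_t\le\frac78\theta$, and so $\|\zeta\|_{t-1}\le6\mu\theta$.

The sequence $\xi=Q_*(\zeta^{|t-1})\in G_*$ has norm at most $6\mu^2\theta$ and coincides with $\zeta$ before $t$. By strict causality it also has the same $y$-component at $t$. Hence (5) gives

$$\|\Pi\zeta\|_t=\|\Pi\xi\|_t=\|(\Pi-\Pi_*)\xi\|_t\le\theta/8.$$

Thus $\hat w=w+\Pi\zeta$ solves (8). The root passes every test, a contradiction.

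By Lemma 3 and (12), the norms $\|z\|$, $\|w\|$ and $\|\zeta\|$ are finite. Call a stage *permanent* if it is never closed or discarded. The permanent stages form a chain beginning with the last root.

*2. Every permanent stage satisfies $[z-v]=0$ and $[z]\le5\mu\theta$.* For the root, $z=v$. Suppose that $[z-v]=0$ for some permanent stage, and that it has a permanent successor with output $v'$. Put $f=v-v'$; then $\|f\|<\infty$ by Lemma 3. The sequence $Qf=e-Qv'$ is the sum of the earlier episodes, so $[Qf]=0$. Also

$$\Pi'f=\Pi'(v-z)+\Pi'(z-\chi'z),$$

so $[\Pi'f]=0$. Lemma 1 gives $[f]=0$, and hence $[z-v']=0$.

Further, $[e]\le4\mu\theta$. This follows from (11) if there are infinitely many episodes. If there are finitely many, all but the last are summable, and it follows from Lemma 3. Therefore $[z]=[v]\le[r]+[e]\le5\mu\theta$.

If there are infinitely many permanent stages, their levels tend to zero and $[z]=0$. Otherwise, let $\Pi,\theta,r,e,v$ refer to the last one. It suffices to prove that $[w]\ge\frac5{12}\theta$, since then $[z]\le5\mu\theta\le12\mu[w]$. Suppose instead that

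$$[w]<\tfrac5{12}\theta. \tag{13}$$

Every successor of this stage is eventually closed, so the stage launches infinitely many episodes.

*3. The models $\Pi,\Pi_*$ satisfy the hypothesis of Lemma 2.* Fix a probing signal $g\in G^N$, and let $T\to\infty$ through the times (10) of the probes that use it. For $\|f\|<\infty$ define $\bar f\in V_N$ by

$$\bar f_i=\lim_T\ \frac N{T+1}\sum_{\tau\le T,\ \tau\equiv i\ (\mathrm{mod}\ N)}f_\tau.$$

These averages are bounded by $N\|f\|$. We pass to a subsequence along which the limits exist for $z,w,r,e$.

Convexity gives $[\bar f]\le[f]$. Since $p>1$, we have $|f_\tau|\le(\tau+1)^{1/p}\|f\|=o(\tau)$, so averaging commutes with delays. By dominated convergence it commutes with all filters.

By (10), $\bar e=g$, and by part 2, $\bar z=\bar v$. Thus $Q\bar z=g$ and $[\Pi\bar z]=[\bar r]\le\mu\theta$. By (13), the element $\bar\zeta=\bar z-\bar w$ of $G_*^N$ satisfies

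$$[Q\bar\zeta-g]\le\tfrac5{12}\mu\theta,\qquad[\Pi\bar\zeta]\le\tfrac{17}{12}\mu\theta.$$

As $g$ varies, these elements stay in a bounded subset of the finite-dimensional space $G_*^N$. By density and compactness, such an element exists for every $g\in G^N$ with $[g]=4\mu\theta$. Scaling gives the hypothesis of Lemma 2.

*4. Some trial is never closed.* By Lemma 2 and (13), there is a model $\Pi'$, occurring infinitely often in the list, that is close to $\Pi$ and satisfies

$$[w]+[\Pi'\zeta]\le[w]+|\Pi'-\Pi_*|_1[\zeta]<\tfrac5{12}\theta.$$

This model is tried arbitrarily late and with cutoffs $\chi'$ of arbitrarily small slope. For such a trial put

$$\hat w=\chi'w+\Pi'(\chi'\zeta).$$

This sequence vanishes wherever $\chi'$ does, and $\Pi'\hat w=\Pi'(\chi'z)$. Applying (4) to its two terms gives $\|\hat w\|<\frac5{12}\theta$ for all sufficiently late trials of $\Pi'$. The stage opened in such a trial passes every test and is permanent. This contradicts the choice of the last permanent stage, so (13) is false. ∎

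**Remark 1.** Unknown initial states are covered. A stabilizable finite-dimensional plant has, from each state, a trajectory $\zeta^0$ that tends to zero. Replacing $w$ by $w+\zeta^0$ reduces its equations to (1) without changing $[w]$. Arbitrary behaviour on a finite initial interval can be included in $\zeta^0$ as well. Hence the estimate survives finitely many failures of any size, and finitely many changes of the plant, provided that the final plant is of this kind and belongs to $\mathcal P(\mu)$.

**Remark 2.** Condition (12) admits unmodelled dynamics. Let $w=w^0+\Delta(z)$, where $\|w^0\|<\infty$ and the operator $\Delta$ may be nonlinear and time-varying. Suppose that $\|\Delta(z)\|_t\le\delta\|z\|_{t-1}$ and $[\Delta(z)]\le\delta[z]$, with $12\mu\delta<1$. Then

$$[z]\le\frac{12\mu}{1-12\mu\delta}\,[w^0].$$

The small-gain theorem gives the margin $1/\mu$ for the linear regulator of the known plant. The adaptive regulator retains one twelfth of this margin.

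**Remark 3.** The algorithm is finitely convergent level by level. The root is replaced finitely often, and so is the stage at each subsequent level exceeding $[w]$. The proof does not estimate the number of replacements or the size of the transient. The construction uses the whole history and an infinite list of models, and it is not offered as a practical design.

**5°. First-order plants: lower bounds.** In this item $m=q=1$ and $|(u,y)|=\max(|u|,|y|)$. Plants are written in terms of $\xi=y-w^y$, with $\xi_0=0$.

**Theorem 2.** *a) Let $p=\infty$ and $\mu\ge4$. No regulator satisfies (2) on all of $\mathcal P(\mu)$ with $\gamma<\sqrt2\,(\mu-2)$.*

*b) Let $1<p\le\infty$ and $\mu\ge9$. Suppose that a regulator gives $\|z\|<\infty$ whenever $P\in\mathcal P(\mu)$ and $\|w\|<\infty$. Then on the plant $P=0$, which belongs to $\mathcal P(1)$, it does not satisfy (2) with any $\gamma<(\mu-3)/6$.*

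**Proof.** a) Put $b=\mu-2$ and consider the plants

$$\text{A}:\ \xi_{t+1}=b(u_t-w^u_t),\qquad\text{B}:\ \xi_{t+1}=\xi_t+b(u_t-w^u_t).$$

Use $u=0$ for A and $u=-y/b$ for B. In the second case $\xi_{t+1}=-w^y_t-bw^u_t$. In both cases $\|w\|\le1$ implies $|\xi_t|\le b+1$, $|y_t|\le b+2$, $|u_t|\le2$ and $|u_t-w^u_t|\le3$. So both plants lie in $\mathcal P(\mu)$.

Put $h=\sqrt2-1$. Supply a given regulator with $y_0=0$ and

$$y_{t+1}=b(1-h)\ \text{ if }|u_t|\le h,\qquad y_{t+1}=b(u_t+\operatorname{sign}u_t)\ \text{ if }|u_t|>h.$$

Plant A produces these data with $w^y=0$ and $|w^u_t|\le1$. If the second case occurs infinitely often, then $[z]\ge b(1+h)=\sqrt2\,b$, while $[w]\le1$.

Otherwise $y_t$ is eventually constant. Plant B then produces the same data with $w^y=0$ and with $w^u_t=u_t$ for large $t$. Here $[w]\le h$, while $[z]\ge b(1-h)=\sqrt2\,bh$.

b) Put $\varepsilon=6/(\mu-3)\le1$ and consider $\xi_{t+1}=2\xi_t+\varepsilon(u_t-w^u_t)$. The regulator $u=-2y/\varepsilon$ gives $y_t=w^y_t-2w^y_{t-1}-\varepsilon w^u_{t-1}$. Hence $|\Pi|_1\le6/\varepsilon+2$ and $|Q|_1\le6/\varepsilon+3$, so the plant lies in $\mathcal P(\mu)$.

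Now apply the given regulator. Take $w^y=0$, and choose $w^u_t=\pm1$ so that $|y_{t+1}|=|2y_t+\varepsilon u_t|+\varepsilon$. Then $[y]\ge\varepsilon$ and $2|y_t|\le|y_{t+1}|+\varepsilon|u_t|$. Since $[y]$ is finite by hypothesis, $[y]\le\varepsilon[u]$. The plant $P=0$ produces the same data under the disturbance $w'=(0,y)$, and $[z]\ge[w']/\varepsilon>0$. ∎

Thus, for one input, one output and $p=\infty$, the best asymptotic gain on $\mathcal P(\mu)$, $\mu\ge4$, lies between $\sqrt2(\mu-2)$ and $12\mu$. We have not determined the exact constant. Part b), which is akin to the transient lower bounds of (¹³), shows that the prior bound $\mu$ cannot be dispensed with: no regulator has finite asymptotic gain on every stabilizable plant.

**6°. Inequalities $|b_j-(x,c_j)|\le\varepsilon$ with unknown $\varepsilon$.** These are the inequalities of item 5° of (¹), where $\varepsilon$ is given. Let the vectors $c_j$ lie in the unit ball of a real Hilbert space $H$. At step $j$ a deterministic algorithm sees $c_j$, names a prediction $\hat b_j$, and then learns the number $b_j$. The data may depend on its predictions.

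**Theorem 3.** *There is an algorithm such that, for all data and every $x_*\in H$,*

$$\limsup_j|b_j-\hat b_j|\le2\limsup_j|b_j-(x_*,c_j)|.$$

*The factor 2 cannot be reduced, even for $H=\mathbb R$ and $c_j=1$.*

**Proof.** To each pair of rationals $0<\rho<\varepsilon$ assign a vector $x$, initially zero. At step $j$ the pair proposes the closed interval with centre $(x,c_j)$ and radius $\varepsilon$. If $b_j$ falls outside this interval, the pair makes the correction

$$x\leftarrow x+\rho\operatorname{sign}\big(b_j-(x,c_j)\big)\,c_j.$$

Keep the active pairs in a queue. At each step append one new pair, so that every pair is eventually activated. Whenever a pair is corrected, move it to the end. Take the longest initial segment of the queue whose intervals have a common point, and let $\hat b_j$ be such a point.

Let $\theta=\limsup_j|b_j-(x_*,c_j)|$ be finite, and fix a pair with $\varepsilon-\rho>\theta$. For large $j$, each of its corrections decreases $|x-x_*|^2$ by at least $2\rho^2-\rho^2=\rho^2$. As in the lemma of (¹), it is corrected only finitely often. After its last correction no pair moves ahead of it, so eventually none of the pairs ahead of it is corrected either. From then on its interval and all their intervals contain $b_j$. Both $b_j$ and $\hat b_j$ therefore lie in its interval, and $|b_j-\hat b_j|\le2\varepsilon$. Since $\varepsilon$ may be arbitrarily close to $\theta$, the estimate follows.

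For the converse, fix $0<\delta<1$. Put $b_j=-1$ if $\hat b_j>1-\delta$, and $b_j=1$ otherwise. If the first case occurs infinitely often, the limiting error is at least $2-\delta$, while $x_*=0$ has error 1. If it occurs finitely often, the limiting error is at least $\delta$, while $x_*=1$ has limiting error 0. Hence no factor below $2-\delta$ is possible. ∎

**CITED LITERATURE**

1. V. A. Yakubovich, *Dokl. Akad. Nauk SSSR*, 166, No. 6 (1966).
2. V. N. Fomin, A. L. Fradkov, V. A. Yakubovich, *Adaptive Control of Dynamic Plants*, Moscow, Nauka, 1981.
3. A. M. Annaswamy, A. L. Fradkov, *Annual Reviews in Control*, 52, 18 (2021).
4. V. F. Sokolov, *Systems and Control Letters*, 6, 93 (1985).
5. E. D. Sontag, Y. Wang, *IEEE Trans. Automat. Control*, 41, 1283 (1996).
6. B. Mårtensson, *Systems and Control Letters*, 6, 87 (1985).
7. S. J. Cusumano, K. Poolla, *Proc. American Control Conference*, 355 (1988).
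8. K. Poolla, J. S. Shamma, *Int. J. Control*, 62, 1367 (1995).
9. D. Buchstaller, M. French, *IEEE Trans. Automat. Control*, 61, No. 3 (2016), Parts I and II.
10. D. E. Miller, M. T. Shahab, *Math. Control Signals Systems*, 30 (2018).
11. A. Rantzer, *Minimax adaptive control for a finite set of linear systems*, arXiv:2011.10814.
12. X. Chen, U. Ghai, E. Hazan, A. Megretski, *Robust online control with model misspecification*, arXiv:2107.07732.
13. A. Megretski, A. Rantzer, Institut Mittag-Leffler, Report No. 41 (2002/2003).
14. D. Ho, *Consistent model chasing is minimax optimal*, arXiv:2608.13651.
15. X. Chen, E. Hazan, *Proc. Conference on Learning Theory*, 1114 (2021).
16. M. G. Safonov, T.-C. Tsao, *IEEE Trans. Automat. Control*, 42, 843 (1997).
17. T. T. Georgiou, M. C. Smith, *IEEE Trans. Automat. Control*, 42, 1200 (1997).
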